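# Detecting Infeasibility of the Convex Relaxation with ADMM on Unbounded Nonconvex Constraint Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The alternating direction method of multipliers is known to produce infeasibility certificates when it minimizes a convex quadratic function $\frac12x^TPx+q^Tx$ subject to $Ax\in\mathcal C$, with $\mathcal C$ closed and convex. We study the same algorithm when $\mathcal C$ is neither convex nor bounded. For *every* nonempty closed set $\mathcal C\subseteq\mathbf R^m$, we prove that the normalized multipliers $y^k/k$ converge, provided that the relaxation and penalty parameters satisfy $\alpha\le1$ and $\rho A^TA\prec2P$. The limit is nonzero exactly when the range of $A$ is strongly separated from the convex hull of $\mathcal C$, and it is then a certificate of infeasibility. Both thresholds are sharp when the dimension is unrestricted: for $\alpha>1$, and for $\alpha=1$ with any constant larger than $2$, the multipliers can grow exponentially on a solvable problem. We remove the parameter restrictions for sets with a finite measure of nonconvexity, such as integer lattices, and for nonconvex cones when $P\succ0$. For mixed-integer quadratic programs with a convex objective and possibly unbounded integer variables, the multipliers stay within a bounded distance of a ray.

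## 1 Introduction

The alternating direction method of multipliers (ADMM) accesses a constraint set only through nearest points. These are easy to compute for many nonconvex sets, including the integers, sparse vectors, low-rank matrices, and complementarity sets. ADMM is therefore a common heuristic for problems with such constraints [DTB18, TMBB20]. Its iterates need not converge, and one would like to know what can be inferred when they diverge.

For convex problems the answer is known. Banjac, Goulart, Stellato, and Boyd [BGSB19, Thm. 5.1] consider a convex quadratic objective and a constraint set that is the product of a compact convex set and a translated convex cone. They show that the normalized iterates and the successive differences have a common limit, whose nonzero components certify primal or dual infeasibility. This was extended to all closed convex sets in Hilbert spaces in [BL21], and to general pairs of convex functions in [Ban21]. Pathological problems are studied in [RLY19], and rates and other algorithms in [ADLL24, PR23, BPMS26]. These works use convexity to obtain a nonexpansive iteration, whose drift is described by Pazy's theorem [Paz71].

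The nonconvex convergence theory of ADMM and Douglas-Rachford splitting (DRS) in [LP16, TP20] concerns stationary points, under smoothness or surjectivity hypotheses. The closest results on infeasible nonconvex problems that we know have no objective function. A half-space and a nonconvex set are treated in [ABT16]. For a hyperplane and a finite set, [BDL19, Prop. 3.1] shows that the DRS iterates are unbounded exactly when the set lies strictly on one side of the hyperplane. This agrees with the classical principle that Lagrange multipliers see only the convex hull [Geo74].

For unbounded sets that principle can fail for ADMM. We give solvable problems on which the multipliers grow exponentially, and one on which $y^k/k$ converges to a nonzero vector. Our main result is that curvature of the objective rules this out for all closed sets at once. If $\alpha\le1$ and $\rho A^TA\prec2P$, then $y^k/k$ has the same limit as it does for the convex relaxation. The bound on $\alpha$ cannot be raised, and for $\alpha=1$ neither can the constant $2$.

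We also obtain this limit for all parameters in two situations: when the set has a finite measure of nonconvexity, and when it involves a nonconvex cone along which the objective has no flat direction. The first includes all closed convex sets and all mixed-integer quadratic programs with a convex objective. For the latter we prove that the multipliers are bounded if and only if the continuous relaxation is feasible.

There are three limits to these results. The certificates are those of the convex relaxation, so infeasibility that disappears upon convexification is not detected. Successive differences need not converge, and must be replaced by normalized iterates. Finally, dual certificates can be lost; we recover them when the set is the sum of a closed convex set and a compact set.

Sections 2–4 give the notation, the problem, and the algorithm. Section 5 contains the analysis and the main theorem. Section 6 proves sharpness and gives further counterexamples, and Section 7 concludes.

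## 2 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\mathbf Z_+$ for the nonnegative integers. For a nonempty closed set $\mathcal C$, we denote by $\operatorname{dist}_{\mathcal C}$ its distance function, by $\Pi_{\mathcal C}(v)$ the set of its points nearest to $v$, and by $S_{\mathcal C}(y)=\sup_{c\in\mathcal C}\langle y,c\rangle$ its support function. If $\mathcal C$ is convex, we identify $\Pi_{\mathcal C}(v)$ with its only element and write $\mathcal C^\infty$ for the recession cone. We put $\bar{\mathcal C}:=\operatorname{cl}\operatorname{conv}\mathcal C$.

A *cone* is a nonempty set, not necessarily convex, that is closed under multiplication by nonnegative scalars. Its polar is $\mathcal K^\circ$, and $\mathcal K_b:=\mathcal K+\{b\}$. Polyhedra are convex. Averaged operators and the proximal operator $\operatorname{prox}_f$ are as in [BC17].

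The letter $M$ denotes a constant whose value may change from line to line. It may depend on the data, the parameters, and a fixed reference point, but not on the iterate.

## 3 Problem Description

Let $P\in\mathbf R^{n\times n}$ be symmetric positive semidefinite, $q\in\mathbf R^n$, $A\in\mathbf R^{m\times n}$, and let $\mathcal C\subseteq\mathbf R^m$ be nonempty and closed. We study

$$
\begin{array}{ll}\text{minimize}&\frac12x^TPx+q^Tx\\ \text{subject to}&Ax\in\mathcal C.\end{array}\tag{1}
$$

Its *relaxation* is the problem with $\bar{\mathcal C}$ in place of $\mathcal C$. We measure nonconvexity by

$$
r(\mathcal C):=\sup_v\big(\operatorname{dist}_{\mathcal C}(v)^2-\operatorname{dist}_{\bar{\mathcal C}}(v)^2\big)^{1/2}\in[0,+\infty].
$$

This is a relative of Starr's inner radius and Cassels' effective standard deviation; see [FMMZ18]. It vanishes on convex sets, equals $1/2$ on $\mathbf Z$ and $\mathbf Z_+$, and its square is additive over Cartesian products. It is finite on compact sets by Lemma A.1(ii).

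In the following assumption, $\alpha$ and $\rho$ are the parameters of Algorithm 1 below.

**Assumption 3.1.** At least one of the following holds.

- **(H1)** $\alpha\le1$ and $\rho A^TA\prec2P$.
- **(H2)** $r(\mathcal C)<\infty$.
- **(H3)** $\mathcal C=\mathcal C_0\times\mathcal K_b$, where $r(\mathcal C_0)<\infty$ and $\mathcal K$ is a closed cone, and $x=0$ is the only solution of $Px=0$, $Ax\in\bar{\mathcal C}_0^\infty\times\mathcal K$.

Condition (H1) places no restriction on $\mathcal C$, and holds for $\alpha\le1$ and small $\rho$ whenever $P\succ0$. Condition (H2) places no restriction on the objective or the parameters. Condition (H3) allows sparsity, rank, and complementarity constraints; its last requirement is automatic if $P\succ0$.

### 3.1 Infeasibility Certificates

We use the certificates of [BGSB19, Prop. 3.1]. A vector $\bar y$ with

$$A^T\bar y=0,\qquad S_{\mathcal C}(\bar y)<0\tag{2}$$

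proves that (1) and its relaxation are infeasible. A vector $\bar x$ with

$$P\bar x=0,\qquad A\bar x\in\bar{\mathcal C}^\infty,\qquad\langle q,\bar x\rangle<0\tag{3}$$

proves that the dual of the relaxation is infeasible.

For each $c\in\operatorname{conv}\mathcal C$, fix a minimizer $\xi_c$ of $\|A\xi-c\|$ and put

$$h_c:=A\xi_c-c=-\Pi_{\ker A^T}(c).$$

These vectors form a convex set. Let $g$ be the point of least norm in its closure, so that $\|g\|$ is the distance between $\operatorname{ran}A$ and $\operatorname{conv}\mathcal C$.

**Proposition 3.1.** We have $A^Tg=0$ and $S_{\mathcal C}(g)=-\|g\|^2$. Moreover, $g\ne0$ if and only if (2) has a solution.

*Proof.* Each $h_c$ lies in $\ker A^T$, and hence so does $g$. Minimality gives $-\langle g,c\rangle=\langle g,h_c\rangle\ge\|g\|^2$, with equality in the limit as $h_c\to g$. Thus $g$ solves (2) if it is nonzero. If $\bar y$ solves (2), then $\langle\bar y,h_c\rangle\ge-S_{\mathcal C}(\bar y)>0$ for every $c$, so $g\ne0$. □

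## 4 Alternating Direction Method of Multipliers (ADMM)

We analyze the iteration of [BGSB19, SBG+20], allowing any choice among nearest points.

**Algorithm 1.** Given $x^0,z^0,y^0$ and parameters $\rho>0$, $\sigma>0$, $\alpha\in\,]0,2[$, repeat

$$
\begin{aligned}
\tilde x^k&=(P+\sigma I+\rho A^TA)^{-1}\big(\sigma x^k-q+A^T(\rho z^k-y^k)\big),\\
x^{k+1}&=\alpha\tilde x^k+(1-\alpha)x^k,\\
v^{k+1}&=\alpha A\tilde x^k+(1-\alpha)z^k+\rho^{-1}y^k,\\
z^{k+1}&\in\Pi_{\mathcal C}(v^{k+1}),\\
y^{k+1}&=\rho(v^{k+1}-z^{k+1}).
\end{aligned}
$$

Replace $(x,z,y)$ by $(\sqrt\sigma x,\sqrt\rho z,y/\sqrt\rho)$ and $(P,q,A,\mathcal C)$ by $(P/\sigma,q/\sqrt\sigma,\sqrt{\rho/\sigma}A,\sqrt\rho\,\mathcal C)$. This gives the same algorithm with $\rho=\sigma=1$ and preserves (H1)–(H3). **We assume $\rho=\sigma=1$ from now on, except in the statement of Theorem 5.1.** After discarding one iteration, we may also assume that $z^0\in\Pi_{\mathcal C}(v^0)$, where $v^0=z^0+y^0$.

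### 4.1 Reformulation as the Douglas-Rachford Splitting (DRS)

A *step* is a pair $(s,z)$ with $s=(x,v)\in\mathbf R^{n+m}$ and $z\in\mathbf R^m$. To a step we associate

$$y=v-z,\qquad w=(x,z),\qquad d=(d_x,d_v)=(\tilde x-x,\ A\tilde x-z),\qquad s^+=s+\alpha d,$$

where $\tilde x$ is the unique solution of

$$P\tilde x+q+(\tilde x-x)+A^T(A\tilde x-2z+v)=0.\tag{4}$$

All these vectors are affine functions of $(s,z)$. Algorithm 1 is the iteration $s^{k+1}=s^k+\alpha d^k$ with $z^k\in\Pi_{\mathcal C}(v^k)$.

Equation (4) says that $\langle(0,y)+d,(\zeta,A\zeta)\rangle=-\langle P\tilde x+q,\zeta\rangle$ for all $\zeta$. Take $\zeta=\tilde x-\xi$ and use $s+d=(0,y)+(\tilde x,A\tilde x)$. This gives, for every $\xi\in\mathbf R^n$,

$$\langle s-(\xi,A\xi),d\rangle+\|d\|^2=\langle y,A\xi-z\rangle-\langle P\tilde x+q,\tilde x-\xi\rangle.\tag{5}$$

Put $\gamma:=(0,g)$. By Proposition 3.1, every step with $z\in\bar{\mathcal C}$ satisfies

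$$\langle\gamma,d\rangle=-\langle g,z\rangle\ge\|g\|^2.\tag{6}$$

**Fact 4.1.** Let $\bar d(s)$ be the vector $d$ of the step $(s,\Pi_{\bar{\mathcal C}}(v))$. Then $\bar d$ is nonexpansive and $\bar T:=\mathrm{Id}+\alpha\bar d$ is $(\alpha/2)$-averaged. Every step satisfies $\|d-\bar d(s)\|\le\|z-\Pi_{\bar{\mathcal C}}(v)\|$.

*Proof.* Let $f(x,z)$ equal the objective of (1) if $Ax=z$, and $+\infty$ otherwise. Then $d=\frac12(R(2w-s)-s)$, where $R=2\operatorname{prox}_f-\mathrm{Id}$ is nonexpansive. For $z=\Pi_{\bar{\mathcal C}}(v)$, the map $s\mapsto2w-s$ is nonexpansive as well [LM79, BC17]. All three claims follow. □

## 5 Asymptotic Behavior of ADMM

Inequality (6) bounds the growth of the iterates from below. The next lemma reduces our task to finding a matching upper bound.

**Lemma 5.1.** Equip $\mathbf R^{n+m}$ with an inner product $\langle\cdot,\cdot\rangle'$ such that $\langle(x,v),\gamma\rangle'=\langle v,g\rangle$ for all $(x,v)$. Let $t^k$ satisfy $\langle t^k,\gamma\rangle'=\langle v^k,g\rangle$. Suppose that for each $c\in\operatorname{conv}\mathcal C$ there is a vector $a$ for which $\theta_k=\|t^k-a\|'$ obeys

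$$\theta_{k+1}^2\le\theta_k^2+2\alpha\|h_c\|\theta_k+o(k).$$

Then $t^k/k\to\alpha\gamma$. If $t^k=s^k$, it follows that $(x^k,z^k,y^k)/k\to(0,0,\alpha g)$.

*Proof.* Fix $c$ and $\varepsilon>0$. From some $k_0$ on, the last term is at most $2\varepsilon^2k$, and induction gives $\theta_k\le\theta_{k_0}+(\alpha\|h_c\|+\varepsilon)k$. Letting $\varepsilon\to0$ and $h_c\to g$, we get $\limsup\|t^k\|'/k\le\alpha\|g\|$. By (6), $\liminf\langle t^k,\gamma\rangle'/k\ge\alpha\|g\|^2$. Expanding the square of $\|t^k/k-\alpha\gamma\|'$ proves the first claim.

If $t^k=s^k$, then $x^k=o(k)$ and $d^k=(s^{k+1}-s^k)/\alpha=o(k)$. Hence $z^k=A(x^k+d_x^k)-d_v^k=o(k)$, and $y^k=v^k-z^k$ has the stated limit. □

We begin with arbitrary closed sets. Their nearest points satisfy a quadratic inequality, which we combine with a quadratic Lyapunov function. This is the approach of absolute stability theory, used for convex ADMM in [NLR+15]. Define

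$$H=P+I,\qquad E=A^TA+I-P,\qquad\kappa=\|H^{-1/2}EH^{-1/2}\|,$$

where the last norm is the spectral norm. Since $H-E=2P-A^TA$ and $H+E=A^TA+2I$, condition (H1) gives $\kappa<1$. Write $\|x\|_H^2=x^THx$ and $\|x\|_*^2=x^TH^{-1}x$, and introduce the Euclidean norm

$$\|(x,v)\|_\diamond^2:=\|v\|^2+\|x+A^Tv\|_*^2.$$

**Proposition 5.1.** Suppose that (H1) holds. Let $c=\sum_i\lambda_ic_i$ be a convex combination of points of $\mathcal C$, and let $\xi$ be any minimizer of $\|A\xi-c\|$. Put

$$a=(\xi,c),\qquad \tau=\sum_i\lambda_i\|c_i-c\|^2,\qquad L=\alpha\Big(\tau+\frac{\|q+P\xi\|_*^2}{1-\kappa}\Big).$$

Then every step with $z\in\Pi_{\mathcal C}(v)$ satisfies

$$\|s^+-a-\alpha(0,h_c)\|_\diamond^2\le\|s-a\|_\diamond^2+L.\tag{7}$$

Consequently, $(x^k,z^k,y^k)/k\to(0,0,\alpha g)$. If $g=h_c$ for some $c$, then $y^k=k\alpha g+O(\sqrt k)$.

*Proof.* Put $X=x-\xi$, $\tilde X=\tilde x-\xi$, $V=v-c$, $Z=z-c$, and

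$$q_c=q+P\xi,\qquad e=A\tilde X-Z=d_v-h_c,\qquad\beta=X+A^TV.$$

Since $A^Th_c=0$, equation (4) becomes

$$A^T(A\tilde X-2Z+V)=X-H\tilde X-q_c.\tag{8}$$

Averaging the inequalities $\|v-z\|^2\le\|v-c_i\|^2$ gives $\|Z\|^2-2\langle V,Z\rangle\le\tau$. Using $\alpha\le1$, then this inequality, and then (8), we obtain

$$
\begin{aligned}
\alpha^{-1}\big(\|V+\alpha e\|^2-\|V\|^2\big)
&\le2\langle V,e\rangle+\|e\|^2\\
&\le\tau+\langle2V-2Z+A\tilde X,A\tilde X\rangle\\
&=\tau+\langle\beta,\tilde X\rangle-\|\tilde X\|_H^2-\langle q_c,\tilde X\rangle.
\end{aligned}\tag{9}
$$

The next value of $\beta$ is $\beta^+=\beta+\alpha(\tilde X-X+A^Te)$. By (8),

$$2A^Te=X-H\tilde X-q_c+A^TA\tilde X-A^TV,$$

and therefore

$$\beta^+=(1-\tfrac\alpha2)\beta+\tfrac\alpha2(E\tilde X-q_c).$$

Let $\mu=\|\tilde X\|_H$ and $Q=\|q_c\|_*$. Convexity of the squared norm gives

$$\alpha^{-1}\big(\|\beta^+\|_*^2-\|\beta\|_*^2\big)\le-\tfrac12\|\beta\|_*^2+\tfrac12(\kappa\mu+Q)^2.\tag{10}$$

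Add (9) and (10), and use $\langle\beta,\tilde X\rangle\le\frac12\|\beta\|_*^2+\frac12\mu^2$ and $-\langle q_c,\tilde X\rangle\le Q\mu$. The sum of the right-hand sides is at most

$$\tau-\tfrac12(1-\kappa^2)\mu^2+(1+\kappa)Q\mu+\tfrac12Q^2\le\tau+\frac{Q^2}{1-\kappa}.$$

The left-hand side of (7) equals $\|V+\alpha e\|^2+\|\beta^+\|_*^2$, so (7) follows.

Since $\|(0,h_c)\|_\diamond=\|h_c\|$, the numbers $\theta_k=\|s^k-a\|_\diamond$ satisfy $\theta_{k+1}\le(\theta_k^2+L)^{1/2}+\alpha\|h_c\|$. Hence $\theta_{k+1}^2\le\theta_k^2+2\alpha\|h_c\|\theta_k+M$. As $A^Tg=0$, Lemma 5.1 applies to the inner product of $\|\cdot\|_\diamond$ and gives the limit.

Finally, if $h_c=g$, then (7) and (6) give

$$\|s^{k+1}-a-(k+1)\alpha\gamma\|_\diamond^2-\|s^k-a-k\alpha\gamma\|_\diamond^2\le L-2k\alpha^2\big(\langle\gamma,d^k\rangle-\|g\|^2\big)\le L.$$

Thus $s^k=k\alpha\gamma+O(\sqrt k)$. It follows that $x^k$, $d^k$, and $z^k$ are $O(\sqrt k)$, which proves the last claim. □

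Under (H2), the primal iterates may themselves grow linearly, and they need not follow those of the relaxation. We remove this motion by projecting onto the closed convex cone

$$\mathcal F:=\{(x,Ax):Px=0,\ Ax\in\bar{\mathcal C}^\infty\}.$$

Note that $\gamma\perp\mathcal F$. For a step, put

$$p=\Pi_{\mathcal F}(s),\qquad t=s-p,\qquad\eta=\|w-p\|.$$

Given $r\ge0$, call a step *admissible* if $z\in\bar{\mathcal C}$ and

$$\langle y,c-z\rangle\le\tfrac12r^2+r\|c-z\|\qquad\text{for all }c\in\bar{\mathcal C}.\tag{11}$$

Under (H2), Lemma A.1(i) shows that the steps of the algorithm are admissible with $r=r(\mathcal C)$.

**Proposition 5.2.** Suppose that (H2) holds. Then $s^k=O(k)$, $d^k=o(k)$, $t^k/k\to\alpha\gamma$, and $y^k/k\to\alpha g$.

*Proof.* Fact 4.1 and Lemma A.1(i) give $\|s^{k+1}-\bar Ts^k\|\le\alpha r$. Hence $\|s^{k+1}\|\le\|s^k\|+M$ and $s^k=O(k)$. Averagedness gives

$$\|\bar Ts^j-\bar T0\|^2+\alpha(2-\alpha)\|\bar d(s^j)-\bar d(0)\|^2\le\|s^j\|^2.$$

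The first term is $\|s^{j+1}\|^2+O(j+1)$, so summation yields $\sum_{j\le k}\|\bar d(s^j)\|^2=O(k^2)$. Also,

$$\|\bar d(s^{j+1})\|\le\|\bar d(\bar Ts^j)\|+\alpha r\le\|\bar d(s^j)\|+\alpha r.$$

If $\|\bar d(s^k)\|\ge\varepsilon k$ for infinitely many $k$, then for these $k$ a fixed fraction of the indices $j\le k$ satisfy $\|\bar d(s^j)\|\ge\varepsilon k/2$. This contradicts the bound on the sum. Thus $d^k=o(k)$, and Lemma A.2 gives $\eta_k=o(k)$.

Now fix $c\in\operatorname{conv}\mathcal C$ and consider any admissible step. Write $p=(p_x,Ap_x)$ and apply (5) with $\xi=\xi_c+p_x$. Since $c+Ap_x\in\bar{\mathcal C}$ and $(0,y)=t-(w-p)$, inequality (11) gives

$$\langle y,A\xi-z\rangle=\langle y,h_c\rangle+\langle y,c+Ap_x-z\rangle\le\langle t,(0,h_c)\rangle+M(1+\eta).$$

Since $Pp_x=0$ and $P\succeq0$,

$$-\langle P\tilde x+q,\tilde x-\xi\rangle\le\|P\xi_c+q\|\,\|\tilde x-\xi\|\le M(1+\eta+\|d\|).$$

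Therefore every admissible step satisfies

$$\langle t,d-(0,h_c)\rangle+\|d\|^2\le M(1+\eta+\|d\|).\tag{12}$$

Along the iteration, $\|t^{k+1}\|=\operatorname{dist}_{\mathcal F}(s^{k+1})\le\|t^k+\alpha d^k\|$. Hence (12) gives

$$\|t^{k+1}\|^2\le\|t^k\|^2+2\alpha\|h_c\|\|t^k\|+o(k).$$

Lemma 5.1 yields $t^k/k\to\alpha\gamma$. Finally, $\|(0,y^k)-t^k\|=\eta_k=o(k)$. □

**Proposition 5.3.** Suppose that (H3) holds. Then $(x^k,z^k,y^k)/k\to(0,0,\alpha g)$.

*Proof.* Fix $c\in\operatorname{conv}\mathcal C$. Parts (i) and (iii) of Lemma A.1, applied to the two factors, give $\langle y,c-z\rangle\le M(1+\|w\|)$ whenever $z\in\Pi_{\mathcal C}(v)$. Apply (5) with $\xi=\xi_c$, and write

$$\langle y,A\xi_c-z\rangle=\langle v-z,h_c\rangle+\langle y,c-z\rangle.$$

With $\Delta^2=\|d\|^2+\langle P\tilde x,\tilde x\rangle$, we obtain

$$\|s^+\|^2\le\|s\|^2+2\alpha\|h_c\|\|s\|-\alpha(2-\alpha)\Delta^2+M(1+\|w\|+\|d\|).\tag{13}$$

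We claim that $\|w\|\le M(1+\Delta)$ for all steps with $z\in\mathcal C$. Otherwise there are such steps with $\|w\|\to\infty$ and $\Delta/\|w\|\to0$. A cluster point of $w/\|w\|$ is then a unit vector $(\hat x,A\hat x)$ with $P\hat x=0$ and $A\hat x\in\bar{\mathcal C}_0^\infty\times\mathcal K$, contrary to (H3).

The sum of the last two terms in (13) is therefore bounded above, and Lemma 5.1 applies with $t^k=s^k$. □

For mixed-integer problems the error in Proposition 5.2 is bounded. We use Hoffman's theorem [Hof52]: the distance to the nonempty solution set of a fixed finite linear system is at most a constant times the violation of that system.

**Proposition 5.4.** Suppose that $\mathcal C$ is a Cartesian product of polyhedra, finite sets, and copies of $\mathbf Z$ and $\mathbf Z_+$. Then $y^k-k\alpha g$ is bounded.

*Proof.* Condition (H2) holds. The set $\operatorname{conv}\mathcal C$ is a polyhedron, so $g=h_c$ for some $c$, and $\mathcal F$ is polyhedral.

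We first enclose the graph of $\Pi_{\mathcal C}$ in a finite union of polyhedra, factor by factor:

- For a polyhedron or a finite set, take the graph itself.
- For $\mathbf Z$, take $\{(v,z):|v-z|\le\frac12\}$.
- For $\mathbf Z_+$, take $\{(v,z):z\ge0,\ |v-z|\le\frac12\}\cup\{(v,0):v\le0\}$.

Each factor satisfies (11) with some $r_i$, so the product satisfies it with $r^2=\sum_ir_i^2$. Since $\Pi_{\mathcal F}$ is piecewise affine, the steps of the algorithm lie in finitely many polyhedra of admissible steps, on each of which $\Pi_{\mathcal F}(s)$ and $\Pi_{\mathcal F}(s^+)$ are affine. Call these polyhedra *cells*.

*Step 1: on each cell, $\eta\le M(1+\|d\|)$.* Fix a value $d_0$ taken by $d$ on the cell, and let $\mathcal Q_0$ be the part of the cell where $d=d_0$. By Lemma A.2, the affine map $w-p$ grows sublinearly along every ray in $\mathcal Q_0$, and so is constant along it. As $\mathcal Q_0$ is the sum of a polytope and its recession cone, $w-p$ is bounded on $\mathcal Q_0$. By Hoffman's theorem, each point of the cell is within $M\|d-d_0\|$ of $\mathcal Q_0$. This proves the claim.

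With $e=d-\gamma$, inequality (12) now reads

$$\langle t,e\rangle+\|d\|^2\le M(1+\|d\|).\tag{14}$$

*Step 2: on each cell visited infinitely often, $e\perp\gamma$.* Along the visits, the bounded sequence $(s^k,z^k)/k$ has a cluster point, which is a recession direction of the cell. By Proposition 5.2, a move in this direction leaves $d$ unchanged and adds a positive multiple of $\gamma$ to $t$. Applying (14) along such a ray from any point of the cell gives $\langle\gamma,e\rangle\le0$. The opposite inequality is (6).

*Step 3: the transverse part of $t^k$ is bounded.* Let $\pi$ be the orthogonal projection onto $\gamma^\perp$, and put $u=\pi t$. Since $\gamma\perp\mathcal F$, we have $u=\pi s-\Pi_{\mathcal F}(\pi s)$. On the cells of Step 2, $\pi s^+=\pi s+\alpha e$. Thus the next value $u^+$ satisfies

$$\|u^+-u\|\le\alpha\|e\|,\qquad\|u^+\|\le\|u+\alpha e\|.$$

On these cells we also have $\langle t,e\rangle=\langle u,e\rangle$ and $\|d\|^2=\|e\|^2+\|g\|^2$. Hence (14) gives

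$$\|u^+\|^2+\tfrac12\alpha(2-\alpha)\|e\|^2\le\|u\|^2+M,\tag{15}$$

and therefore

$$\|u^+\|^2+\tfrac{2-\alpha}{2\alpha}\|u^+-u\|^2\le\|u\|^2+M.$$

The pairs $(u,u^+)$ arising from these cells form a finite union of polyhedra, which contains $(u^k,u^{k+1})$ for all large $k$. By Lemma A.3, $u^k$ is bounded.

Now $e^k$ is bounded by (15), and $\eta_k$ is bounded by Step 1. By Step 2, $\langle\gamma,t^k\rangle-k\alpha\|g\|^2$ is eventually constant. So $t^k-k\alpha\gamma$ is bounded, and hence so is $(0,y^k)-k\alpha\gamma$. □

For dual certificates we use the following convex result [BL21, Cor. 4.2, Props. 4.3–4.4]. The $x$-component of $k^{-1}\bar T^ks^0$ converges to a vector $\delta x$, independent of $s^0$, with

$$P\delta x=0,\qquad A\delta x\in\bar{\mathcal C}^\infty,\qquad\langle q,\delta x\rangle=-\alpha^{-1}\big(\|\delta x\|^2+\|A\delta x\|^2\big).\tag{16}$$

**Proposition 5.5.** Suppose that $\mathcal C=\mathcal D+\mathcal B$, with $\mathcal D$ closed and convex and $\mathcal B$ compact. Then $x^k/k\to\delta x$.

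*Proof.* Mark with bars the iterates of the relaxation started from $s^0$. The difference of two steps satisfies (4) with $q=0$. Thus (5) with $\xi=0$, followed by Lemma A.1(ii), gives

$$\langle s-\bar s,d-\bar d\rangle+\|d-\bar d\|^2\le\langle y,\bar z-z\rangle+\langle\bar y,z-\bar z\rangle\le\tfrac12(\operatorname{diam}\mathcal B)^2.$$

Hence $\|s^k-\bar s^k\|^2\le\alpha k(\operatorname{diam}\mathcal B)^2$. □

### 5.1 Infeasibility Certificates

We now collect these results for general penalty parameters.

**Theorem 5.1 (Infeasibility).** Run Algorithm 1 from any starting point and with any choice of nearest points. Put $\delta y:=\alpha\rho g$.

1. Under Assumption 3.1, $y^k/k\to\delta y$. This limit is nonzero if and only if (2) has a solution. In that case problem (1) and its relaxation are infeasible, and $\delta y$ is a certificate:
$$A^T\delta y=0,\qquad S_{\mathcal C}(\delta y)=-(\alpha\rho)^{-1}\|\delta y\|^2<0.$$
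2. Under (H1) or (H3), $x^k/k\to0$ and $z^k/k\to0$. Under (H1), $y^k=k\delta y+O(\sqrt k)$ whenever the distance between $\operatorname{ran}A$ and $\operatorname{conv}\mathcal C$ is attained.
3. If $\mathcal C$ is a product of polyhedra, finite sets, and copies of $\mathbf Z$ and $\mathbf Z_+$, then $y^k-k\delta y$ is bounded. In particular, $y^k$ is bounded if and only if the relaxation is feasible.
4. If $\mathcal C$ is the sum of a closed convex set and a compact set, then (H2) holds, and $x^k/k$ has the same limit $\delta x$ as for the relaxation. If $\delta x\ne0$, it satisfies (3). If both $\delta x$ and $\delta y$ are nonzero, the relaxation is primal and dual infeasible.

*Proof.* Undoing the scaling of Section 4 turns $\alpha g$ into $\alpha\rho g$. Parts 1 and 2 follow from Propositions 3.1 and 5.1–5.3. Part 3 follows from Proposition 5.4, since the distance $\|g\|$ is then attained. Part 4 follows from Lemma A.1(ii), Proposition 5.5, and (16). □

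For convex $\mathcal C$, parts 1 and 4 give the certificates of [BGSB19, Thm. 5.1] and of the finite-dimensional case of [BL21], as limits of normalized iterates.

### 5.2 Termination Criteria

Suppose that $\mathcal C=\mathcal B\times\mathcal K_b$, with $\mathcal B$ compact and $\mathcal K$ a closed cone, both possibly nonconvex. Then (2) is equivalent to

$$A^T\bar y=0,\qquad \bar y_2\in\mathcal K^\circ,\qquad S_{\mathcal B}(\bar y_1)+\langle b,\bar y_2\rangle<0.$$

The residuals of these conditions are continuous in $\bar y$. Under Assumption 3.1, the primal test of [BGSB19, §5.2] can therefore be applied to $y^k/k$.

For a general closed set, $S_{\mathcal C}$ may be discontinuous or unavailable. Under (H1) there is a test that does not use it. Given $R>0$, let $R_1$ and $R_2$ be upper bounds for $\|s^0-(\xi,A\xi)\|_\diamond$ and $\|q+P\xi\|_*$ on the ball $\|\xi\|\le R$. If a point $\xi$ of this ball is feasible, then (7) holds with $c=A\xi$, $\tau=0$, and $h_c=0$. Summing it gives

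$$\|s^k-s^0\|_\diamond\le2R_1+R_2\sqrt{\alpha k/(1-\kappa)}.\tag{17}$$

A violation of (17) thus proves that the ball contains no feasible point. By (6), the left-hand side is at least $\alpha k\|g\|$. So if $g\ne0$, a violation occurs as soon as

$$k>\max\Big\{\frac{4R_1}{\alpha\|g\|},\ \frac{4R_2^2}{\alpha(1-\kappa)\|g\|^2}\Big\}.$$

## 6 Examples

### 6.1 Sharpness of the Parameter Thresholds

**Proposition 6.1.** Let $n=1$, $P>0$, $q=0$, and $\rho=\sigma=1$. Suppose that either $\alpha>1$, or $\alpha=1$ and $P<1/2$. Then there are a dimension $m$, a matrix $A$ with $A^TA=1$, a closed set $\mathcal C\ni0$, and a starting point for which all nearest points are unique and $\|y^k\|$ grows exponentially.

Problem (1) is solvable here, with solution $x=0$. Thus no amount of curvature permits $\alpha>1$ in (H1), and for $\alpha=1$ the constant $2$ cannot be increased.

*Proof.* Take $m=1+N$ and $A=(1,0,\dots,0)^T$. Let $e_j$ be the standard basis of $\mathbf R^N$, with indices taken modulo $N\ge2$. For $\lambda>1$, $W>0$, and $\chi\in\mathbf R$, put

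$$\omega=\frac{\lambda-1}{\alpha},\qquad\xi=\frac{\chi}{1+\omega},\qquad\nu=\frac{\xi-P\chi}{1+2\omega},\qquad\theta=\chi-\omega\nu.$$

Define

$$x^k=\lambda^k\xi,\qquad v^k=\lambda^k(\nu,We_k),\qquad z^k=\lambda^k\big(\theta,\tfrac W\alpha(e_k-\lambda e_{k+1})\big).$$

Substitution shows that (4) holds with $\tilde x^k=\lambda^k\chi$, and that $s^{k+1}=s^k+\alpha d^k$. Let $\mathcal C=\{0\}\cup\{z^j:j\ge0\}$, which is closed because $\|z^j\|\to\infty$. It remains to choose the constants so that $z^k$ is the unique maximizer over $\mathcal C$ of

$$\Phi_k(z):=\lambda^{-2k}\big(\langle v^k,z\rangle-\tfrac12\|z\|^2\big).$$

Put $D=\theta^2+W^2(1+\lambda^2)/\alpha^2$. With $\mu=\lambda^{j-k}$ and congruences modulo $N$,

$$\Phi_k(z^j)=\mu\Big(\nu\theta+\frac{W^2}\alpha\big(\mathbf 1_{j\equiv k}-\lambda\mathbf 1_{j+1\equiv k}\big)\Big)-\frac D2\mu^2.$$

In particular, $\Phi_k(z^k)=\varphi:=\nu\theta+W^2/\alpha-D/2$. We first arrange that

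$$\varphi>\frac{(\nu\theta)^2}{2D}.\tag{18}$$

At $\lambda=1$, this inequality reads

$$\big(\tfrac12-P\big)\chi^2+\frac{\alpha-1}{\alpha^2}W^2>\frac{(1-P)^2\chi^4}{2(\chi^2+2W^2/\alpha^2)}.$$

If $\alpha>1$, it holds for $\chi=0$ and $W=1$. If $\alpha=1$ and $P<1/2$, it holds for $\chi=1$ and large $W$. By continuity, (18) holds for some $\lambda>1$. None of these choices depends on $N$.

Now $\Phi_k(0)=0<\varphi$. If $j\not\equiv k$, then $\Phi_k(z^j)\le(\nu\theta)^2/(2D)<\varphi$. If $j\equiv k$ and $j\ne k$, then $\mu\le\lambda^{-N}$ or $\mu\ge\lambda^N$. For large $N$ this forces $\Phi_k(z^j)<\varphi$, uniformly in $j$ and $k$. Hence $\Pi_{\mathcal C}(v^k)=\{z^k\}$. Finally, $\|y^k\|=\lambda^k\|y^0\|$ and $y^0\ne0$. □

### 6.2 A False Certificate

Let $\mathcal K=\{(z_1,z_2):z_1z_2=0\}$ and $\mathcal C=\mathcal K\times\{1\}$. Take $Ax=(x_1,x_2,x_2)$, $P=0$, and $q=(-2,0)$. The only feasible point is $(0,1)$, so (1) is solvable. For every $\alpha$, the algorithm has the trajectory

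$$x^k=(1+\alpha k,\tfrac12),\qquad z^k=(1+\alpha k,0,1),\qquad y^k=\tfrac{\alpha k}2(0,1,-1).$$

Indeed, $\tilde x^k=x^k+(1,0)$, and $v_1^k>v_2^k\ge0$ makes $z^k$ the unique nearest point. Thus $y^k/k$ has a nonzero limit although $g=0$. The conditions on $P$ in (H1) and (H3), and the finiteness in (H2), cannot be dropped.

### 6.3 Successive Differences and Dual Certificates

Take $A=0$, $P=1$, $q=0$, $\alpha=1$, and $\mathcal C=\{-1,1\}\times\{\frac12\}$. From $v^0=(\frac12,\frac12)$ we get

$$z^k=\big((-1)^k,\tfrac12\big),\qquad y^k=-\tfrac12\big((-1)^k,k\big).$$

The differences $y^{k+1}-y^k$ alternate between $(1,-\frac12)$ and $(-1,-\frac12)$. The support function equals $\frac34$ at both, so neither is a certificate. In contrast, $y^k/k\to(0,-\frac12)$, where the support function equals $-\frac14$.

Next take $\mathcal C=\mathbf Z$, $A=1$, $P=0$, and $q=\frac14$. The point $(x,z,y)=(0,0,-\frac14)$ is a fixed point of the algorithm, although $\bar x=-1$ satisfies (3). So part 4 of Theorem 5.1 does not extend to all sets satisfying (H2).

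## 7 Conclusions

If $\alpha\le1$ and $\rho A^TA\prec2P$, ADMM detects strong primal infeasibility of the convex relaxation for every closed constraint set, without projecting onto its convex hull. The bound on $\alpha$ is optimal, and so is the bound on $\rho$ when $\alpha=1$. Under (H2) or (H3), detection holds for all parameters. We have not settled the boundary case of the matrix inequality, the best constant for $\alpha<1$, or the best thresholds in a fixed dimension.

## Appendix A Supporting Results

**Lemma A.1.** Let $z\in\Pi_{\mathcal C}(v)$ and $y=v-z$.

(i) If $r=r(\mathcal C)<\infty$, then $\|z-\Pi_{\bar{\mathcal C}}(v)\|\le r$ and (11) holds.

(ii) If $\mathcal C=\mathcal D+\mathcal B$, with $\mathcal D$ closed and convex and $\mathcal B$ compact, then $\langle y,c-z\rangle\le\frac12(\operatorname{diam}\mathcal B)^2$ for all $c\in\bar{\mathcal C}$. Moreover, $r(\mathcal C)\le\operatorname{diam}\mathcal B$.

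(iii) If $\mathcal C=\mathcal K_b$ for a closed cone $\mathcal K$, then for each $c\in\operatorname{conv}\mathcal C$ there is $M$, independent of $v$ and $z$, with $\langle y,c-z\rangle\le M\|z-b\|$.

*Proof.* Put $\bar z=\Pi_{\bar{\mathcal C}}(v)$ and $\bar y=v-\bar z$.

(i): We have

$$r^2\ge\|y\|^2-\|\bar y\|^2=2\langle\bar y,\bar z-z\rangle+\|\bar z-z\|^2,$$

and both terms on the right are nonnegative. Thus $\|y-\bar y\|=\|z-\bar z\|\le r$, and

$$\langle y,c-z\rangle=\langle\bar y,c-\bar z\rangle+\langle\bar y,\bar z-z\rangle+\langle y-\bar y,c-z\rangle\le\tfrac12r^2+r\|c-z\|.$$

(ii): Write $z=a+b$ with $a\in\mathcal D$ and $b\in\mathcal B$. Then $a=\Pi_{\mathcal D}(v-b)$ and $b\in\Pi_{\mathcal B}(v-a)$. Hence $\langle y,a'-a\rangle\le0$ for $a'\in\mathcal D$, and $\langle y,b'-b\rangle\le\frac12\|b'-b\|^2$ for $b'\in\mathcal B$. Add these and pass to the closed convex hull. The bound on $r(\mathcal C)$ follows from $\|y\|^2-\|\bar y\|^2\le2\langle y,\bar z-z\rangle$.

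(iii): Translate so that $b=0$. Optimality along the ray through $z$ gives $\langle y,z\rangle=0$, so $\|y\|^2=\|v\|^2-\|z\|^2$. Comparison with the ray through $c\in\mathcal K$ gives $\langle v,c\rangle\le\|z\|\|c\|$. Hence $\langle y,c-z\rangle\le2\|z\|\|c\|$. Now take convex combinations. □

**Lemma A.2.** Let $(s_j,z_j)$ be admissible steps for a fixed $r$, and let $\lambda_j\to\infty$. If $s_j=O(\lambda_j)$ and $d_j=o(\lambda_j)$, then $w_j-\Pi_{\mathcal F}(s_j)=o(\lambda_j)$.

*Proof.* Inequality (11) with a fixed $c$ gives $z_j=O(\lambda_j)$. Consider any subsequence along which $(x_j,z_j,y_j)/\lambda_j\to(\hat x,\hat z,\hat y)$. Then $\hat z\in\bar{\mathcal C}^\infty$. From $d_j=o(\lambda_j)$ and (4), we get $A\hat x=\hat z$ and $P\hat x+A^T\hat y=0$.

Dividing (11) by $\lambda_j^2$ gives $\langle\hat y,\hat z\rangle\ge0$, so $\langle P\hat x,\hat x\rangle\le0$. Thus $P\hat x=0$ and $A^T\hat y=0$. This means that $(\hat x,\hat z)\in\mathcal F$ and $(0,\hat y)\perp\mathcal F$, and hence $\Pi_{\mathcal F}(\hat x,\hat z+\hat y)=(\hat x,\hat z)$. The claim follows because $\Pi_{\mathcal F}$ is continuous and positively homogeneous. □

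The last lemma is a variant of the perceptron cycling theorem [BL70] and of Meshulam's theorem on products of projections [Mes96]; see [BT25, Har26] for recent extensions. The idea of an induction on the dimension comes from those two theorems.

**Lemma A.3.** Let $\mathcal E$ be a Euclidean space and $\Omega\subseteq\mathcal E\times\mathcal E$ a nonempty finite union of polyhedra. Suppose that, for some $\mu>0$ and $\varepsilon\ge0$,

$$G(a,b):=\|b\|^2+\mu\|b-a\|^2-\|a\|^2\le\varepsilon\qquad\text{on }\Omega.$$

Then there is $M$ such that every finite sequence $a_0,\dots,a_N$ in $\mathcal E$ satisfies

$$\|a_N\|\le M\Big(1+\|a_0\|+\sum_{k<N}\operatorname{dist}_\Omega(a_k,a_{k+1})\Big).$$

*Proof.* We use induction on $\dim\mathcal E$, the case of dimension zero being trivial. Replace each piece $\Omega_i$ of $\Omega$ by $\operatorname{cl}\operatorname{conv}(\Omega_i\cup\{0\})$. This is a polyhedron [Roc70, Thm. 19.6], and $G\le\varepsilon$ on it because $G$ is a quadratic form. Enlarging $\Omega$ only strengthens the claim, so we may assume $0\in\Omega_i$.

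For a given sequence, let $\omega_k$ be a point of $\Omega$ nearest to $(a_k,a_{k+1})$, at distance $\epsilon_k$. Then $\|a_{k+1}\|\le\|a_k\|+\sqrt\varepsilon+2\epsilon_k$.

*Normalization.* If the claim fails, there is a family of sequences with $\lambda:=\|a_N\|/2\to\infty$ and $\|a_0\|+\sum_k\epsilon_k=o(\lambda)$. In each, discard all terms up to and including the last one of norm less than $\lambda$, and reindex. After passing to a subfamily, we have

$$\|a_k\|\ge\lambda\ \text{ for all }k,\qquad\|a_N\|=2\lambda,\qquad\sum_k\epsilon_k=o(\lambda),\qquad a_0/\lambda\to u,\quad\|u\|=1.$$

*A system of smaller dimension.* Let $\mathcal I=\{i:(u,u)\in\Omega_i^\infty\}$. There is $\theta>0$ such that, for $i\notin\mathcal I$ and large $\lambda$, the distance from $(u,u)$ to $\Omega_i/\lambda$ is at least $\theta$.

For $i\in\mathcal I$ and $(a,b)\in\Omega_i$, we have

$$G(a+tu,b+tu)=G(a,b)+2t\langle u,b-a\rangle\le\varepsilon\qquad\text{for all }t\ge0.$$

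Hence $\ell(a,b):=\langle u,a-b\rangle\ge0$ on $\Omega_i$. By Hoffman's theorem, there is $M_1$ such that each $\omega\in\Omega_i$, $i\in\mathcal I$, is within $M_1\ell(\omega)$ of $\Omega_i\cap\ker\ell$.

Let $\pi$ be the projection onto $u^\perp$. Let $\Omega'$ consist of $(0,0)$ and the pairs $(\pi a,\pi b)$ with $(a,b)\in\Omega_i\cap\ker\ell$, $i\in\mathcal I$. Since $G(\pi a,\pi b)=G(a,b)$ on $\ker\ell$, the induction hypothesis applies to $\Omega'$, with some constant $M_2$. Put $L=M_1M_2$.

*Exit from a small ball.* Choose $\delta\in\,]0,1[$ so small that $\delta':=\delta+\sqrt{3\delta/\mu}$ satisfies $2\delta'<\theta$ and $\delta'<2/(1+L^2)$. Let $J$ be the first index with $\|a_J/\lambda-u\|>\delta$. It exists because $\|a_N\|=2\lambda$, and it is positive for all late members of the family.

For $k<J$ and $\omega_k=(a,b)$, we have $\|a\|/\lambda\le1+\delta+o(1)$ and $\|b\|/\lambda\ge1-o(1)$, uniformly in $k$. Thus $\mu\|b-a\|^2/\lambda^2\le3\delta+o(1)$, and both $a/\lambda$ and $b/\lambda$ lie within $\delta'+o(1)$ of $u$. Consequently $\omega_k$ lies in a piece with $i\in\mathcal I$, and $\|a_J/\lambda-u\|\le\delta'+o(1)$.

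Pass to a subfamily with $a_J/\lambda\to(1-\Delta)u+u'$, where $u'\perp u$. Then

$$\delta^2\le\Delta^2+\|u'\|^2\le\delta'^2.$$

Telescoping gives $\lambda^{-1}\sum_{k<J}\ell(\omega_k)\to\Delta$, so $\Delta\ge0$. Moreover, $\pi a_0=o(\lambda)$ and

$$\operatorname{dist}_{\Omega'}(\pi a_k,\pi a_{k+1})\le\epsilon_k+M_1\ell(\omega_k).$$

The induction hypothesis therefore gives $\|u'\|\le L\Delta$. It follows that $0<\Delta\le\delta'$. On the other hand, $\|a_J\|\ge\lambda$ implies $1\le(1-\Delta)^2+L^2\Delta^2$. Hence $\Delta\ge2/(1+L^2)>\delta'$, a contradiction. □

## References

[ABT16] F. J. Aragón Artacho, J. M. Borwein, and M. K. Tam. Global behavior of the Douglas-Rachford method for a nonconvex feasibility problem. *J. Global Optim.*, 65(2):309–327, 2016.

[ADLL24] D. Applegate, M. Díaz, H. Lu, and M. Lubin. Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. *SIAM J. Optim.*, 34(1), 2024.

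[Ban21] G. Banjac. On the minimal displacement vector of the Douglas-Rachford operator. *Oper. Res. Lett.*, 49(2), 2021.

[BC17] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

[BDL19] H. H. Bauschke, M. N. Dao, and S. B. Lindstrom. The Douglas-Rachford algorithm for a hyperplane and a doubleton. *J. Global Optim.*, 74, 2019. Numbering as in arXiv:1804.08880.

[BGSB19] G. Banjac, P. Goulart, B. Stellato, and S. Boyd. Infeasibility detection in the alternating direction method of multipliers for convex optimization. *J. Optim. Theory Appl.*, 183(2):490–519, 2019.

[BL70] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.*, 26:229–235, 1970.

[BL21] G. Banjac and J. Lygeros. On the asymptotic behavior of the Douglas-Rachford and proximal-point algorithms for convex optimization. *Optim. Lett.*, 15, 2021. Numbering as in arXiv:2004.14459.

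[BPMS26] L. M. Baicev, J. Park, I. McInerney, and B. Stellato. GPU-accelerated algorithm hedging for linear and quadratic programming. arXiv:2611.41845, 2026.

[BT25] H. H. Bauschke and T. T. Tung. On a result by Meshulam. arXiv:2506.22553, 2025.

[DTB18] S. Diamond, R. Takapoui, and S. Boyd. A general system for heuristic minimization of convex functions over non-convex sets. *Optim. Methods Softw.*, 33(1), 2018.

[FMMZ18] M. Fradelizi, M. Madiman, A. Marsiglietti, and A. Zvavitch. The convexification effect of Minkowski summation. *EMS Surv. Math. Sci.*, 5:1–64, 2018.

[Geo74] A. M. Geoffrion. Lagrangean relaxation for integer programming. *Math. Programming Study*, 2:82–114, 1974.

[Har26] T. Harks. Polyhedral invariance and quantitative bounds for robust greedy dynamics. arXiv:2609.18342, 2026.

[Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

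[LM79] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 16(6):964–979, 1979.

[LP16] G. Li and T. K. Pong. Douglas-Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems. *Math. Program.*, 159, 2016.

[Mes96] R. Meshulam. On products of projections. *Discrete Math.*, 154:307–310, 1996.

[NLR+15] R. Nishihara, L. Lessard, B. Recht, A. Packard, and M. I. Jordan. A general analysis of the convergence of ADMM. In *ICML*, 2015.

[Paz71] A. Pazy. Asymptotic behavior of contractions in Hilbert space. *Israel J. Math.*, 9(2):235–240, 1971.

[PR23] J. Park and E. K. Ryu. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. In *ICML*, 2023.

[RLY19] E. K. Ryu, Y. Liu, and W. Yin. Douglas-Rachford splitting and ADMM for pathological convex optimization. *Comput. Optim. Appl.*, 74:747–778, 2019.

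[Roc70] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[SBG+20] B. Stellato, G. Banjac, P. Goulart, A. Bemporad, and S. Boyd. OSQP: an operator splitting solver for quadratic programs. *Math. Program. Comput.*, 12(4):637–672, 2020.

[TMBB20] R. Takapoui, N. Moehle, S. Boyd, and A. Bemporad. A simple effective heuristic for embedded mixed-integer quadratic programming. *Internat. J. Control*, 93(1), 2020.

[TP20] A. Themelis and P. Patrinos. Douglas-Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.*, 30(1), 2020.
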